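# An elementary existence proof for negative dynamic programming with strongly concave aggregators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Montrucchio and Privileggi proved that optimal paths exist in deterministic, finite-dimensional problems whose objective is generated by a nonpositive, strongly concave Koopmans aggregator. We give a short proof of their theorem that builds the optimal path one period at a time and uses only the Bolzano–Weierstrass theorem. Under the same hypotheses, several of which are not needed, it also shows that the finite-horizon values converge to the infinite-horizon value.

**Keywords:** Negative Dynamic Programming; Koopmans Aggregator; Strong Concavity; Existence of Optimal Paths.
**JEL Classification:** C61, C65

## 1 Introduction

Recursive preferences go back to Koopmans [5]. Following Lucas and Stokey [6], they are usually specified by an aggregator, which combines the current decision with the value of the future (see [4] and, for a recent treatment, [3]). Nonpositive aggregators lead to a non-additive version of Strauch's negative dynamic programming [10], in which returns may be unbounded from below and feasible sets need not be compact.

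The main existence result of Montrucchio and Privileggi [7, Theorem 1] shows that strong concavity can make up for this lack of compactness. Their proof, the only one we know, first establishes that the total return is upper semicontinuous and solves Koopmans' equation. It then confines the problem to a weighted $\ell_2$ space, shows that the return is coercive and concave there, and concludes through the theorems of Mazur and Alaoglu.

Two classical methods could also be adapted to this problem. One is the Weierstrass theorem in the product topology, as in Boyd [4]. It requires semicontinuity of the total return and compactness of a set of infinite paths. The other is the level-set method of Schäl [8] and Bertsekas [2]. It requires an induction on the regularity of the finite-horizon value functions, followed by a passage to the limit in the Bellman equation.

Our proof needs none of these steps. We consider the limits of pairs formed by an initial state and a finite-horizon return. One convergent subsequence in Euclidean space shows that each such limit has a successor of the same kind, and a chain of successors is an optimal path. No topology on paths is introduced, and no semicontinuity or concavity of a return functional or value function has to be proved.

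The ingredients have precedents. The successor property is a one-agent form of the self-generation of Abreu, Pearce and Stacchetti [1], who also pass it to the closure of a set of payoffs. Taking limits in the state and in an approximation parameter simultaneously is the idea behind Schäl's generalized limit [9]. Chaining one-period inequalities is standard in negative programming (see [10] and [7, Proposition 4]). What we add is the observation that, in this model, the first two periods of a path supply all the compactness these ideas require.

Section 2 describes the model and Section 3 contains the whole proof. Section 4, which the proof does not use, shows that the lower bound on discounting assumed in [7] is redundant given the other hypotheses made there. We do not treat the stochastic results of [7], which rest on different assumptions.

## 2 Preliminaries

Let $X\subseteq\mathbb{R}^d$ be the set of states, $D\subseteq X\times X$ the one-period constraint, and $W:D\times\mathbb{R}\to\mathbb{R}$ the aggregator. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{R}_-=(-\infty,0]$, and

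$$u(x,y)=W(x,y,0).$$

The assumptions are numbered as in [7].

**W. 1** *The set $D$ is convex and closed in $\mathbb{R}^d\times\mathbb{R}^d$, and its first projection is $X$.*¹

**W. 2** *For each $(x,y)\in D$, the map $\zeta\mapsto W(x,y,\zeta)$ is continuous and nondecreasing on $\mathbb{R}_-$ and tends to $-\infty$ as $\zeta\to-\infty$.*

**W. 3** *For each $\zeta\le0$, the map $(x,y)\mapsto W(x,y,\zeta)$ is upper semicontinuous on $D$.*

**W. 4** *$u\le0$ on $D$.*

**W. 5** *For some $c>0$, $W(\cdot,\cdot,c)\le c$ on $D$.*

A path ${}_0\mathbf{x}=(x_0,x_1,\ldots)$ is *feasible* if $(x_t,x_{t+1})\in D$ for all $t$. Its shifts are ${}_t\mathbf{x}=(x_t,x_{t+1},\ldots)$. The set $\mathbf{D}(x)$ of feasible paths with $x_0=x$ is nonempty by W.1. The partial returns are defined by

$$U_0\equiv0,\qquad U_{n+1}({}_0\mathbf{x})=W\big(x_0,x_1,U_n({}_1\mathbf{x})\big).\tag{1}$$

By W.4, W.2 and induction, $0=U_0\ge U_1\ge U_2\ge\cdots$. The total return is the limit $U_\infty=\inf_nU_n$, which may equal $-\infty$. The value functions

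$$v_n(x)=\sup_{{}_0\mathbf{x}\in\mathbf{D}(x)}U_n({}_0\mathbf{x}),\qquad v(x)=\sup_{{}_0\mathbf{x}\in\mathbf{D}(x)}U_\infty({}_0\mathbf{x})$$

therefore satisfy $0\ge v_1\ge v_2\ge\cdots\ge v$. A path in $\mathbf{D}(x)$ is *optimal* if its total return is $v(x)$.

¹ This is how the closedness assumption of [7] must be read. Closedness relative to $X\times X$ would not suffice: for $X=(0,1)$, $D=X\times X$ and $W=-x^2-y^2+\zeta/2$, the value $v(x)=-x^2$ is never attained.

## 3 Strongly concave aggregators

The remaining hypotheses of [7] are the following. We separate the two parts of W.6.

**W. 6** *(a) $W$ is concave on $D\times\mathbb{R}_-$. (b) There are $\alpha_1,\alpha_2\ge0$, not both zero, such that $u(x,y)+\frac12\alpha_1\|x\|^2+\frac12\alpha_2\|y\|^2$ is concave on $D$.*

**W. 7** *For some $\underline{\beta}>0$, we have $|W(x,y,\zeta)-W(x,y,\zeta')|\ge\underline{\beta}\,|\zeta-\zeta'|$ whenever $(x,y)\in D$ and $\zeta,\zeta'\le0$.*

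**W. 8** *If $\alpha_1\alpha_2=0$, then $u$ attains its maximum on $D$.*

Theorem 1 of [7] states that, under W.1–8, an optimal path exists from every $x$ with $v(x)>-\infty$. **In this section we assume only W.1–4, W.6(b) and W.7.**

Two inequalities will be used. The first, which also appears in the proof of [7, Lemma 1], is immediate from W.2 and W.7:

$$W(x,y,\zeta)\le u(x,y)+\underline{\beta}\zeta\qquad\text{for }(x,y)\in D,\ \zeta\le0.\tag{2}$$

For the second, take $(x,y),(x',y')\in D$. By W.4 and W.6(b) at their midpoint,

$$0\ge u\Big(\frac{x+x'}2,\frac{y+y'}2\Big)\ge\frac{u(x,y)+u(x',y')}2+\frac{\alpha_1}8\|x-x'\|^2+\frac{\alpha_2}8\|y-y'\|^2.\tag{3}$$

Fixing $(x',y')$, we see that on any subset of $D$ where $u$ is bounded, $x$ is bounded if $\alpha_1>0$, and $y$ is bounded if $\alpha_2>0$.

**Definition 1** *We call $(x,\lambda)\in X\times\mathbb{R}_-$ a* limit pair *if there are feasible paths ${}_0\mathbf{x}^k$ and horizons $n_k\to\infty$ such that*

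$$x_0^k\to x\qquad\text{and}\qquad U_{n_k}({}_0\mathbf{x}^k)\to\lambda.$$

Only the initial states are required to converge, not the paths.

**Lemma 1** *For every limit pair $(x,\lambda)$ there is a limit pair $(y,\zeta)$ with*

$$(x,y)\in D\qquad\text{and}\qquad\lambda\le W(x,y,\zeta).$$

**Proof.** Take paths and horizons as in Definition 1, with $n_k\ge2$. Put $\lambda_k=U_{n_k}({}_0\mathbf{x}^k)$ and $\zeta_k=U_{n_k-1}({}_1\mathbf{x}^k)$. By (1), (2) and $U_{n_k-1}\le U_1$,

$$\lambda_k=W(x_0^k,x_1^k,\zeta_k)\le u(x_0^k,x_1^k)+\underline{\beta}\zeta_k,\qquad\zeta_k\le u(x_1^k,x_2^k).\tag{4}$$

Since $\lambda_k$ converges, the three nonpositive sequences $\zeta_k$, $u(x_0^k,x_1^k)$ and $u(x_1^k,x_2^k)$ are bounded. The state $x_1^k$ is the second entry of the pair $(x_0^k,x_1^k)$ and the first entry of $(x_1^k,x_2^k)$. So (3) shows that it is bounded, whichever of $\alpha_1,\alpha_2$ is positive.

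Pass to a subsequence along which $(x_1^k,\zeta_k)\to(y,\zeta)$. Then $(x,y)\in D$ because $D$ is closed. The shifted paths ${}_1\mathbf{x}^k$, with horizons $n_k-1$, show that $(y,\zeta)$ is a limit pair.

Finally, let $\varepsilon>0$ and $\eta=\min\{\zeta+\varepsilon,0\}$. Since $\zeta_k\le\eta$ for large $k$, W.2 and W.3 give

$$\lambda\le\limsup_{k\to\infty}W(x_0^k,x_1^k,\eta)\le W(x,y,\eta).$$

Let $\varepsilon\downarrow0$ and use the continuity in W.2. ■

The existence theorem follows by iteration.

**Theorem 1** *Assume W.1–4, W.6(b) and W.7. For every $x\in X$ there is an optimal path from $x$, and $v_n(x)\downarrow v(x)$. In particular, this holds under W.1–8.*

**Proof.** Let $\lambda_0=\lim_nv_n(x)\ge v(x)$. If $\lambda_0=-\infty$, both claims are trivial. Otherwise, paths ${}_0\mathbf{x}^k\in\mathbf{D}(x)$ chosen with $U_k({}_0\mathbf{x}^k)>v_k(x)-1/k$ show that $(x,\lambda_0)$ is a limit pair.

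Starting from $x_0=x$, repeated use of Lemma 1 gives limit pairs $(x_t,\lambda_t)$ with

$$(x_t,x_{t+1})\in D\qquad\text{and}\qquad\lambda_t\le W(x_t,x_{t+1},\lambda_{t+1})\qquad\text{for all }t\ge0.$$

The resulting path ${}_0\mathbf{x}$ is feasible, and $\lambda_t\le U_n({}_t\mathbf{x})$ for all $t$ and $n$. Indeed, this holds for $n=0$ because $\lambda_t\le0$. If it holds for $n$ and all $t$, then

$$\lambda_t\le W(x_t,x_{t+1},\lambda_{t+1})\le W\big(x_t,x_{t+1},U_n({}_{t+1}\mathbf{x})\big)=U_{n+1}({}_t\mathbf{x}).$$

Taking $t=0$ and letting $n\to\infty$, we obtain

$$\lambda_0\le U_\infty({}_0\mathbf{x})\le v(x)\le\lambda_0.$$

Hence ${}_0\mathbf{x}$ is optimal and $\lim_nv_n(x)=v(x)$. ■

**Remark 1** *Proposition 4 of [7] obtains $v_n\downarrow v$ without concavity, but under an upper Lipschitz bound in $\zeta$ and on the condition that $\lim_nv_n$ solves the Bellman equation. Under the hypotheses of Theorem 1, neither has to be checked.*

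**Remark 2** *In [7], an aggregator satisfying W.5 instead of W.4 is handled by passing to $W(x,y,\zeta+c)-c$. Theorem 1 applies to this translated aggregator whenever the original theorem does.*

## 4 Jointly concave aggregators

The proof above uses W.7 but not the joint concavity W.6(a). The two can be exchanged.

**Theorem 2** *The conclusions of Theorem 1 hold under W.1–4 and W.6.*

**Proof.** Assumption W.7 served only to bound $(x_1^k,\zeta_k)$ in Lemma 1, so it suffices to recover this bound. Keep the notation of that proof and put $p_k=(x_0^k,x_1^k)$. By (1) and W.2 we still have

$$\lambda_k=W(p_k,\zeta_k)\le u(p_k),\qquad\zeta_k\le u(x_1^k,x_2^k).$$

Apply (3), with $(x',y')$ fixed, to $p_k$ if $\alpha_2>0$ and to $(x_1^k,x_2^k)$ if $\alpha_1>0$. Since $x_0^k$ and $\lambda_k$ converge, in either case there is a constant $C$ with

$$\|p_k\|^2\le C(1+|\zeta_k|).\tag{5}$$

It remains to show that $\zeta_k$ is bounded.

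Suppose that $\zeta_k\to-\infty$ along a subsequence. Fix $p\in D$ and $\eta<0$, and set $\theta_k=\eta/\zeta_k$, which lies in $(0,1)$ for large $k$. Then $\theta_k\to0$ and, by (5), $\theta_kp_k\to0$. Thus the points $q_k=\theta_kp_k+(1-\theta_k)p$ of $D$ converge to $p$. By W.6(a),

$$W(q_k,\eta)\ge\theta_kW(p_k,\zeta_k)+(1-\theta_k)W(p,0)=\theta_k\lambda_k+(1-\theta_k)u(p)\longrightarrow u(p).$$

Now W.3 gives $W(p,\eta)\ge u(p)$. As $\eta<0$ is arbitrary, this contradicts the limit condition in W.2. ■

Thus W.5, W.8 and either one of W.6(a) and W.7 can be deleted from the theorem of [7]. The last two cannot both be deleted.

**Example 1** *Let $X=[1,\infty)$, $D=X\times X$ and*

$$W(x,y,\zeta)=-x^2+e^{-y}\zeta.$$

*Assumptions W.1–5 and W.8 hold, as does W.6(b) with $(\alpha_1,\alpha_2)=(2,0)$. Every feasible path from $x_0=1$ satisfies*

$$U_\infty({}_0\mathbf{x})\le U_2({}_0\mathbf{x})=-1-x_1^2e^{-x_1}<-1.$$

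*On the other hand, the path $(1,y,y,\ldots)$ has total return $-1-y^2/(e^y-1)$, which tends to $-1$ as $y\to\infty$. So $v(1)=-1$, and this value is not attained.*
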